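# The memory needed to test two hypotheses at the Bayes error

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that reads $n$ samples in a stream and must tell two distributions apart does best by keeping the log-likelihood ratio, which is a real number. We ask how many memory states it takes to come within a constant factor of the resulting error, or equivalently, to waste only $O(1)$ samples. For every pair of distributions with a common finite support, the answer is $\Theta(n)$. When the log-likelihood ratio has an almost everywhere continuous density, the answer is $(c_*+o(1))\,n\log n$ with an explicit constant. For unit-variance Gaussians whose means are $\Delta$ apart, $c_*=\Delta/(4\sqrt3\,\pi)$. The lower bounds allow the learner a free clock, and the matching machines use none. We also determine how fast the required memory falls when a few more samples are allowed.

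## 1 Introduction

Binary hypothesis testing is one of the oldest problems in learning with bounded memory, and its two extremes are well understood. With unlimited memory, the likelihood ratio test is optimal and its error is known precisely [1]. With unlimited samples, Cover [7] and Hellman and Cover [10] found what a finite-state machine can achieve with and without a clock.

The problem in which both resources are finite goes back to the same period [8, 9]. Berg, Ordentlich and Shayevitz [4] formulate it as finding the *sample–memory curve*: the least number of states that gives error $\delta$ from $n$ samples. They report knowing no nontrivial problem whose curve is completely determined. A basic question about the curve is how much memory it takes to lose essentially no samples. Counting the occurrences of $k$ symbols uses order $n^{k-1}$ states, even with a clock. Storing the log-likelihood ratio on a uniform grid of range $n$ and mesh $n^{-1/2}$ uses order $n^{3/2}$ states. We know of no better general construction, and of no superlinear lower bound for a fixed pair of distributions.

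In this paper, we answer the question for finite alphabets and for continuous observations. The two answers differ for an arithmetic reason. Finitely many real numbers lie unusually close to a lattice at nearly every scale, and this makes linear memory sufficient. A density admits no such approximation. The best machine then stores the evidence in floating point, and we determine its size to first order.

## 2 Preliminaries

### 2.1 Our model

**Samples.** The samples $X_1,X_2,\dots$ are independent, with common law $P_0$ or $P_1$. The two laws are known, distinct and mutually absolutely continuous. We write
$$L_t=\log\frac{dP_1}{dP_0}(X_t),\qquad W_t=L_1+\dots+L_t,$$
and $L$ for a generic increment. Logarithms are natural. The positive constants $c,C$ may depend on $(P_0,P_1)$ and may change from line to line.

**Machines.** A machine with $S$ states starts in a fixed state $M_0$ and moves to $M_t=f_t(M_{t-1},X_t,U_t)$, where the $U_t$ are i.i.d. coins. Its verdict at time $t$ is a function of $t$ and $M_t$. The machine is *time-invariant* if neither rule depends on $t$. Its *error* is $P_0(\text{verdict }1)+P_1(\text{verdict }0)$.

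**The tilted law.** Let $\lambda\in(0,1)$ minimize $\mathbb E_0e^{\lambda L}$, and let $Z<1$ be the minimum. Thus $\log(1/Z)$ is the Chernoff information. Define $dQ=Z^{-1}e^{\lambda L}dP_0$. The symbols $\mathbb P$ and $\mathbb E$ without a subscript refer to samples from $Q$. We have $\mathbb EL=0$ and $v:=\mathbb EL^2\in(0,\infty)$, and $\mathbb Ee^{uL}$ is finite for $-\lambda\le u\le1-\lambda$. We write $Q_u$ for the law proportional to $e^{uL}dQ$.

For an event $F$ determined by the first $N$ samples and coins,
$$P_0(F)=Z^N\,\mathbb E[e^{-\lambda W_N};F],\qquad P_1(F)=Z^N\,\mathbb E[e^{(1-\lambda)W_N};F].\tag{1}$$
Put $g(y)=\min(e^{-\lambda y},e^{(1-\lambda)y})$ and $g_m(y)=\mathbb E\,g(y+W_m)$. By (1), the least error of any test on $n$ samples is $e_n^*=Z^ng_n(0)$. The following standard estimates are proved in the Appendix.

**Lemma 1.** *For all $m\ge1$, $y\in\mathbb R$ and $a>0$,*
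$$\mathbb E\,e^{-a|y+W_m|}\le C_a\,m^{-1/2},\qquad g_m(y)\ge c\,m^{-1/2}e^{-Cy^2/m}.$$
*In particular, $e_n^*=\Theta(Z^n/\sqrt n)$.*

**The learner's problem.** For $D\ge1$, let $S(n,D)$ be the least number of states of a machine with error at most $e^De_n^*$ at time $n$. Let $S^\circ(n,D)$ be the least number of states of a time-invariant machine that meets this same bound at every time $N\ge n$. The second requirement follows [4]. Clearly $S(n,D)\le S^\circ(n,D)$.

### 2.2 Our Results

We begin with bounds that hold for all distributions.

**Theorem 2.** *For every pair $(P_0,P_1)$ and $1\le D\le cn$,*
$$cn\le S(n,D)\le S^\circ(n,D)\le Cn\log(n/D).$$

Our two main results show that finite alphabets are at the lower end of this range and continuous observations are at the upper end.

**Theorem 3.** *If the alphabet is finite, then $S(n,D)$ and $S^\circ(n,D)$ are $\Theta(n)$, uniformly for $1\le D\le cn$.*

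**Theorem 4.** *Suppose that $L$ has a density that is continuous almost everywhere. As $n/D\to\infty$ with $D\ge1$, both $S(n,D)$ and $S^\circ(n,D)$ equal*
$$(c_*+o(1))\,n\log\frac nD,\qquad\text{where}\quad c_*=\frac1\pi\sqrt{\frac{\lambda(1-\lambda)v}{12}}.$$

For $\mathcal N(0,1)$ against $\mathcal N(\Delta,1)$ we have $\lambda=1/2$ and $v=\Delta^2$, which gives the constant in the abstract.

Section 4 proves the upper bounds of Theorems 2 and 3, and Section 5 proves that of Theorem 4. The lower bounds are in Section 6. Section 7 treats further families, such as Poisson and Laplace observations.

The theorems give the following information about the sample–memory curve. Let $n_\delta$ be the least $n$ with $e_n^*\le\delta$.

**Corollary 5.** *There is a constant $m_0$ such that the following hold.*

1. *Let the alphabet be finite, $\delta$ small, and $n\ge n_\delta+m_0$. The smallest time-invariant machine with error at most $\delta$ from time $n$ onward has $\Theta(\log(1/\delta))$ states, uniformly in $n$.*
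2. *In the setting of Theorem 4, let $\delta\to0$ and $m_0\le m=o(n_\delta)$. Error $\delta$ from $n_\delta+m$ samples takes $(c_*+o(1))\,n_\delta\log(n_\delta/m)$ states, in either model.*
3. *In the same setting, the best error exponent with $\lfloor sn\rfloor$ states falls short of the Chernoff information by $\exp(-(1+o(1))s/c_*)$ as $s\to\infty$. This holds for both the upper and the lower limit in $n$.*

*Proof.* By Lemma 1, $\log(\delta/e^*_{n_\delta+m})=m\log(1/Z)+O(1)$ for $0\le m\le n_\delta$. Taking this as $D$ gives part 2. With $m=m_0$, it also gives the upper bound in part 1.

For the lower bound in part 1, we use the theorem of Hellman and Cover [10]. It states that the long-run average error of a time-invariant machine with $S$ states is at least $2/(1+\gamma^{(S-1)/2})$, where $\gamma=\exp(\max L-\min L)$.

Part 3 is Theorem 4 with $D$ a small constant times $n$. ∎

Thus, for finite alphabets, the optimal order of memory and the optimal number of samples, up to an additive constant, are attained together. Measuring the larger of the two errors, as [4] does, changes only $m_0$.

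### 2.3 The Brownian Bridge Connection

The following heuristic explains $c_*$; the proofs do not rely on it. Errors come from runs in which $W_n$ is near zero, and on those runs $W$ resembles a Brownian bridge. Rounding with mesh $h$ increases the logarithm of the error by about $\lambda(1-\lambda)h^2/24$ per step.

Suppose that the mesh at position $y$ is $\beta|y|/n$. The excursion $an\sin(\pi t/n)$ has log-probability about $-\pi^2a^2n/(4v)$. Along it, rounding contributes about $\lambda(1-\lambda)\beta^2a^2n/48$. Excursions of every amplitude are therefore harmless when $\beta<1/c_*$, and they dominate when $\beta>1/c_*$. Covering $\sqrt{Dn}\le|y|\le n$ with this mesh takes $(n/\beta)\log(n/D)$ points.

## 3 Related models

Cover [7] and Koplowitz [11] showed that a clock and a constant number of states make the error tend to zero. Cover, Freedman and Hellman [8] studied a finite horizon and described the structure of optimal time-varying rules. Flower and Hellman [9] considered time-invariant rules in finite time. We instead ask for the size of the machine when its error is pinned to $e_n^*$.

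Hellman and Cover [10] solved the time-invariant problem with unlimited samples. Deterministic and adversarial versions appear in [3] and [12]. The Hellman–Cover bound is vacuous when the likelihood ratio is unbounded, as it is for Gaussians, and it does not apply to machines with a clock.

A time-varying machine is the same object as a tandem of sensors. Tay, Tsitsiklis and Win [16] proved that with two states the error decays subexponentially. Wang [17] proved a linear lower bound on the number of states for worst-case approximate counting. Our Proposition 10 is a probabilistic analogue of his potential argument. The coin problem [5] is related, but it concerns nearly identical distributions and constant error.

Finally, several of our tools are classical. The quadratic loss from finely quantizing one observation appears in Poor [15] and in Benitz and Bucklew [2]. Its geometric form is the approximation of a convex curve by a polygon [13]. Those works quantize once, whereas a machine quantizes its own memory at every step. Logarithmic grids for counting go back to Morris [14]. The tangent function in Section 5 comes from the Cameron–Martin computation for quadratic Brownian functionals [6].

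## 4 A Diophantine Approach

The machine in this section starts with a short, accurate register. Whenever the register overflows, it moves to a longer and less accurate one. Each register may use its own lattice.

For $h>0$, let $L+r_h$ be the result of rounding $L$ at random, without bias, to one of its two neighbours in $h\mathbb Z$. Then $|r_h|\le h$. Given $L$, the variance of $r_h$ is the product of the distances to these neighbours. It is therefore at most $h^2\|L/h\|$, where $\|\cdot\|$ is the distance to the nearest integer. It does not increase when $h$ is divided by a positive integer.

For $0<\varepsilon\le1$, call $h$ *$\varepsilon$-admissible* if $h\le\sqrt\varepsilon$ and $\mathbb Er_h^2\le\varepsilon^2$. The choice $h=\varepsilon$ is always admissible.

**The algorithm.** Fix a small $\kappa>0$, and put
$$b=1+\frac{2\log(1/Z)}{\min(\lambda,1-\lambda)},\qquad x_j=2^j\sqrt{Dn},\qquad \varepsilon_j=\frac{\kappa x_j}{n}.$$
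The levels are $j=0,\dots,J$, where $J$ is the first index with $x_J\ge bn$. For $D\le n$ we have $x_J\le2bn$ and $\varepsilon_J\le2b\kappa$. Choose an $\varepsilon_j$-admissible mesh $h_j$ for each level.

A state is a level $j$ together with a value $Y\in h_j\mathbb Z\cap[-x_j,x_j]$. Initially $j=0$ and $Y=0$. On each sample, the machine does the following.

1. It adds $L+r_{h_j}$ to $Y$.
2. While $|Y|>x_j$ and $j<J$, it increases $j$ and rounds $Y$ to the nearest point of the new lattice. We call this a *transfer*.
3. If $|Y|>x_J$, it halts and keeps its verdict forever.

The verdict is $1$ exactly when $Y>0$. This machine is time-invariant, and its number of states is at most
$$2+\frac{3n}{\kappa}\sum_{j\le J}\frac{\varepsilon_j}{h_j}.\tag{2}$$

**Proposition 6.** *Fix $\eta>0$. If $\kappa$ is small enough, $n$ is large enough and $1\le D\le n$, then the error at every time $N\ge n$ is at most $(1+\eta e^D)e_n^*$.*

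*Proof.* All transfers together change $Y$ by at most $\sum_jh_j\le4\sqrt{\varepsilon_J}\le1$.

We first treat halting and late times. Let $Y'_t$ be the sum of the rounded increments, without transfers. At every level,
$$\mathbb E_0e^{\lambda(L+r_{h_j})}\le Ze^{\sqrt{\varepsilon_J}}\le Z^{3/4}.$$
Thus $e^{\lambda Y'_t}Z^{-3t/4}$, stopped when the machine halts, is a $P_0$-supermartingale. Under $P_0$, the probability of ever halting with verdict $1$ is at most $e^{-\lambda(bn-1)}=o(e_n^*)$. The probability of still running at time $N$ with verdict $1$ is at most $eZ^{3N/4}$. The same argument applies to $P_1$ with exponent $\lambda-1$. This proves the claim for $N\ge2n$.

Now let $n\le N\le2n$, and write $R_t=Y_t-W_t$. We draw rounding errors $r_{h_j,t}$ for all levels and times, whether or not they are used. Split $\{1,\dots,N\}$ into two halves. For half $i$, let $\zeta_i$ be the least $z\ge1$ such that every initial segment of that half satisfies
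$$\Big|\sum_tL_t\Big|\le C_1(\sqrt{nz}+z)$$
and, for all $j$,
$$\Big|\sum_tr_{h_j,t}\Big|\le C_1\Big(\varepsilon_j\sqrt{n(z+j)}+\sqrt{\varepsilon_j}\,(z+j)\Big).$$
For a suitable $C_1$, the maximal form of Bernstein's inequality and a union bound over $j$ give $\mathbb P(\zeta_i>z)\le Ce^{-z}$.

Put $z=\max(\zeta_1,\zeta_2)$. Each level is used during a single interval of time. Summing the geometric series, we find that as long as the level is at most $j$,
$$|R_t|\le C\Big(\varepsilon_j\sqrt{n(z+j)}+\sqrt{\varepsilon_j}\,(z+j)\Big)\le C_2\sqrt\kappa\,(4^jD+z).\tag{3}$$
The second inequality uses $\varepsilon_j\sqrt n=\kappa2^j\sqrt D$, $\varepsilon_j\le2b\kappa$ and $j\le4^jD$. The bound also holds just after step 1 and just after a transfer.

Let $K\ge1$ be a large constant, and suppose that $4^jD=x_j^2/n\ge Kz$. Then
$$|W_t|\le2C_1(K^{-1/2}+2b/K)\,x_j\le x_j/2.$$
For small $\kappa$, (3) gives $|R_t|\le4bC_2\sqrt\kappa\,x_j\le x_j/2$. Hence level $j$ does not overflow by time $N$. It follows that every level reached has $4^jD\le\max(D,4Kz)$. If the machine is still running, (3) then gives
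$$|R_N|\le\rho(D+z),\qquad\text{with }\rho=C\sqrt\kappa\le1/4.$$

The verdict of a running machine differs from the Bayes verdict only if $|W_N|\le|R_N|$. In (1), such a disagreement increases the integrand by
$$\big|e^{(1-\lambda)W_N}-e^{-\lambda W_N}\big|\le|W_N|e^{|W_N|}\le\sum_{i=1}^2\rho(D+\zeta_i)\,e^{(D+\zeta_i)/2}\,e^{-|W_N|}.$$
In term $i$, we first integrate $e^{-|W_N|}$ over the other half, using Lemma 1. We then integrate over $\zeta_i$. Disagreements thus add at most
$$C\rho De^{D/2}Z^N/\sqrt n\le C\rho e^De_n^*$$
to the error. Adding $e_N^*\le e_n^*$ and the probability of a wrong halt finishes the proof. ∎

Take $\eta=1/4$ and $h_j=\varepsilon_j$. Then (2) gives the upper bound of Theorem 2. For Theorem 3 we need better lattices. A single scale may have none, but the next lemma shows that this happens at very few scales.

**Lemma 7.** *Suppose that $L$ takes $k$ values $\theta_1,\dots,\theta_k$. There are $\varepsilon_j$-admissible meshes with $\sum_j\varepsilon_j/h_j\le C_0k$, where $C_0$ is an absolute constant.*

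*Proof.* Call $q>0$ *good for $j$* if $\mathbb E\|qL\|\le(q\varepsilon_j)^2$. Rounding to $q^{-1}\mathbb Z$ then has variance at most $\varepsilon_j^2$. Let $\gamma_j\le1$ be the infimum of $q\varepsilon_j$ over all $q$ that are good for $j$.

Fix $\gamma\in(0,1)$. Let $\mathcal J$ be the set of indices of a given parity with $\gamma_j>\gamma$. For $j\in\mathcal J$,
$$\max_i\|q\theta_i\|>\frac{\gamma^2}{4}\qquad\text{whenever}\quad\frac{\gamma}{2\varepsilon_j}\le q\le\frac{\gamma}{\varepsilon_j}.\tag{4}$$

Put $q_j=3\gamma/(4\varepsilon_j)$ for $j\in\mathcal J$. Successive terms decrease by a factor of at least four. Take two distinct subsets of $\mathcal J$, and let $j$ be the first index at which they differ. The corresponding sums of the $q$'s differ by an amount between $2q_j/3$ and $4q_j/3$. This is exactly the range in (4).

Divide the torus $(\mathbb R/\mathbb Z)^k$ into $\lceil4/\gamma^2\rceil^k$ equal cubes. By (4), the points $(q\theta_1,\dots,q\theta_k)$ lie in distinct cubes as $q$ runs over the $2^{|\mathcal J|}$ subset sums. So $|\mathcal J|\le k\log_2\lceil4/\gamma^2\rceil$, and
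$$\sum_j\gamma_j=\int_0^1\#\{j:\gamma_j>\gamma\}\,d\gamma\le2k\int_0^1\log_2\lceil4/\gamma^2\rceil\,d\gamma=O(k).$$

For each $j$, choose a good $q$ with $q\varepsilon_j\le\gamma_j+\sqrt{\varepsilon_j}$. Let $1/h_j$ be the least multiple of $q$ that is at least $\varepsilon_j^{-1/2}$. Then $h_j$ is admissible and $\varepsilon_j/h_j\le\gamma_j+2\sqrt{\varepsilon_j}$. Summing over $j$ proves the lemma. ∎

Lemma 7, Proposition 6 and (2) give the upper bound of Theorem 3. No assumption on the arithmetic of the $\theta_i$ is needed.

## 5 A Floating-Point Approach

We now assume that $L$ has a density and aim for the constant $c_*$. Fix $0<\omega_0<\pi$ and put $\beta=\omega_0/(\pi c_*)$, so that
$$\frac{\lambda(1-\lambda)\beta^2}{24}=\frac{\omega_0^2}{2v}.\tag{5}$$
We will choose $\theta$ small, then $\kappa$ small, then $K$ large. After that we let $n/D\to\infty$.

**The algorithm.** In the first stage, we run the machine of Section 4 with $h_j=\varepsilon_j$. We keep its levels only up to the first one whose range $x_*$ satisfies $x_*^2\ge Kn\log n$. Note that $\sqrt{Dn}\le x_*=o(n)$.

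If that level overflows, the second stage begins. Define
$$h(y)=\frac\beta n\min\big(\max(|y|,\kappa x_*),\ \theta n\big).$$
Let $\Gamma=\{\pm y_i\}$, where $y_0=0$ and $y_{i+1}=y_i+h(y_i)$. The machine transfers its value to the nearest point of $\Gamma$. From then on, it moves from $y\in\Gamma$ to the point of $\Gamma$ nearest to $y+L+o_y$. We write this point as $y+L+r$, and choose the offset $o_y$ so that
$$\mathbb Er=(1-2\lambda)h(y)^2/24.\tag{6}$$
This small bias balances the two kinds of error. The verdict is again given by the sign of $Y$, and the machine halts when $|Y|>bn$.

Since $(\log n)/D\le1+\log(n/D)$, the first stage has $o(\log(n/D))$ levels. Each has $O(n)$ states. In the second stage, the grid is geometric with ratio $1+\beta/n$ between $\kappa x_*$ and $\theta n$, and it has $O(n)$ other points in $[-bn,bn]$. The total number of states is therefore at most
$$(1/\beta+o(1))\,n\log(n/D).\tag{7}$$

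**Lemma 8.** *Fix $\alpha>0$. If $\theta$ is small enough and $n/D$ is large enough, there are offsets $|o_y|\le h(y)$ satisfying (6). Moreover, for $s\in\{\lambda,\lambda-1\}$ and $|u|\le\sqrt\theta$, a second-stage step from $y$ satisfies*
$$\log\mathbb Ee^{sr+u(L+r)}\le(1+\alpha)\Big(\frac{vu^2}2+\frac{\lambda(1-\lambda)h(y)^2}{24}\Big).$$
*For a first-stage step, the left side is at most $(1+\alpha)vu^2/2+C_\alpha(\kappa x_*/n)^2$.*

*Proof.* Write $h=h(y)$. For an offset $|o|\le h$, write $r=o+r'$. The function $h(\cdot)$ has Lipschitz constant $\beta/n\le h/(\kappa x_*)$, so
$$|r'|\le\frac{h(y+L+o)}2\le\frac h2\Big(1+\frac{1+|L|}{\kappa x_*}\Big).\tag{8}$$
Because $L$ has a density, $\mathbb Er$ is continuous in $o$. By (8), it is at least $h/3$ at $o=h$ and at most $-h/3$ at $o=-h$. Hence (6) has a solution.

Now let $\theta\to0$ and $\kappa x_*\to\infty$. Up to a vanishing $L^1$ error, the density of $y+L+o$ is constant on each gap of $\Gamma$. The gaps within bounded distance of $y$ have length $(1+o(1))h$. Thus $r'/h$ becomes uniform on $[-1/2,1/2]$ and independent of $L$, uniformly in $y$ and $o$. By (8), the moments converge as well. Together with (6), this gives
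$$o_y=o(h),\qquad \mathbb Er^2=(1+o(1))h^2/12,\qquad\mathbb E[Lr]=o(h).$$

The exponent $sr+u(L+r)$ is at most $C(|u|+h)(1+|L|)$ in absolute value. A Taylor expansion therefore yields
$$\mathbb Ee^{sr+u(L+r)}=1+\frac{vu^2}2+\frac{(s(1-2\lambda)+s^2)h^2}{24}+o(u^2+h^2).$$
For both values of $s$, we have $s(1-2\lambda)+s^2=\lambda(1-\lambda)$.

In the first stage, $\mathbb Er=0$ and $|r|\le\kappa x_*/n$. The same expansion applies, and we bound the cross term by the AM–GM inequality. ∎

**Proposition 9.** *For suitable $\theta,\kappa,K$ and large $n/D$, the two-stage machine has error at most $e^De_n^*$ at every time $N\ge n$.*

*Proof.* Choose $\omega\in(\omega_0,\pi)$ and $\sigma>0$ with $\omega(1/2+\sigma)<\pi/2$.

Every step has $|r|\le2\beta\theta$, and all transfers together change $Y$ by $O(1)$. As in Proposition 6, wrong halts have probability $o(e_n^*)$. The other runs contribute at most $C(Ze^{2\beta\theta})^N$ to the error. For small $\theta$, this is $o(e_n^*)$ when $N\ge(1+\sigma)n$.

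Let $n\le N\le(1+\sigma)n$. Runs that are still in the first stage are also runs of the machine of Section 4. By Proposition 6, they contribute at most $(1+e^D/4)e_n^*$. It remains to show that the event $F$, that the machine is running in its second stage at time $N$, contributes $o(e_n^*)$.

For $-\sigma n\le t\le(1+\sigma)n$, define
$$\tau(t)=\omega\tan\big(\omega(t/n-1/2)\big),\qquad\Phi_t(y)=-\frac{\tau(t)\psi(y)}{2vn}.$$
Here $\psi(y)=y^2$ for $|y|\le\theta n$, and $\psi(y)=2\theta n|y|-\theta^2n^2$ otherwise. The function $\tau$ is bounded and satisfies $\tau'=(\omega^2+\tau^2)/n$. With $\bar y=\min(|y|,\theta n)$, we have $\psi(y)\ge\bar y^2$ and $|\psi'(y)|=2\bar y$. Consequently $|\Phi_t'|\le C\theta$, and $\Phi_t'$ has Lipschitz constant $C/n$.

Consider one step from $y$, before any transfer. Put $z=L+r$ and $u=\Phi'_{t+1}(y)$. Then
$$\Phi_{t+1}(y+z)\le\Phi_{t+1}(y)+uz+C\min(z^2/n,\ \theta|z|).$$
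Since $L$ has exponential moments, the last term increases the expectation in Lemma 8 by only $O(1/n)$. Abbreviating $\tau(t+1)$ to $\tau$, we also have
$$\frac{vu^2}2=\frac{\tau^2\bar y^2}{2vn^2},\qquad\Phi_{t+1}(y)-\Phi_t(y)\le-\frac{(\omega^2+\tau^2-o(1))\bar y^2}{2vn^2}.$$
Lemma 8 and (5) now give, in either stage,
$$\begin{aligned}\log\mathbb E\,e^{sr+\Phi_{t+1}(y+z)-\Phi_t(y)}\le{}&\frac{\bar y^2}{2vn^2}\Big[(1+\alpha)(\tau^2+\omega_0^2)-\tau^2-\omega^2+o(1)\Big]\\&+\frac Cn+\frac{C\kappa^2x_*^2}{n^2}.\end{aligned}\tag{9}$$
We fix $\alpha$, before choosing $\theta$, so that the bracket is negative.

Let $R_t=Y_t-W_t$. Set $H_t=sR_t+\Phi_{t-\sigma n}(Y_t)$ in the first stage, and $H_t=sR_t+\Phi_t(Y_t)$ in the second. Then $H_0=0$, and ordinary steps obey (9). All transfers together change $H$ by $O(1)$.

At the change of stage, $|Y|>x_*$. Since $\tau'\ge\omega^2/n$, replacing $\Phi_{t-\sigma n}$ by $\Phi_t$ lowers $H$ by at least $\sigma\omega^2x_*^2/(2vn)$. Multiplying the conditional bounds (9) over the steps gives
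$$\mathbb E[e^{H_N};F]\le C\exp\Big(\Big(C\kappa^2-\frac{\sigma\omega^2}{2v}\Big)\frac{x_*^2}n\Big)\le\frac Cn,$$
for $\kappa$ small and $K$ large.

Finally, $|\Phi_N(y)|\le\min(\lambda,1-\lambda)|y|$ for small $\theta$. On $F\cap\{Y_N>0\}$ we therefore have $-\lambda W_N\le H_N$ with $s=\lambda$. On $F\cap\{Y_N\le0\}$ we have $(1-\lambda)W_N\le H_N$ with $s=\lambda-1$. By (1), the event $F$ contributes at most $CZ^N/n=o(e_n^*)$. ∎

Letting $\omega_0$ approach $\pi$ in (7) proves the upper bound of Theorem 4.

## 6 Failure of Smaller Machines

In this section the machine is arbitrary and may use a clock. We follow its Bayes risk for all priors at once.

Let $\mu_t(s)$ and $\nu_t(s)$ be the probabilities of state $s$ at time $t$ under $P_0$ and $P_1$. For a state of positive probability, call $\ell_t(s)=\log(\nu_t(s)/\mu_t(s))$ its *label*. The set $\Lambda_t$ of labels has at most $S$ elements. Define
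$$B_t(x)=\sum_s\min\big(e^x\mu_t(s),\nu_t(s)\big).$$
This is the least value of $e^xP_0(\text{verdict }1)+P_1(\text{verdict }0)$ attainable from $M_t$. It is concave and piecewise affine in $z=e^x$, with kinks only at the labels. The corresponding risk of the pair $(M_{t-1},X_t)$ is
$$\widetilde B_t(x)=\mathbb E_0\big[e^LB_{t-1}(x-L)\big]\le B_t(x).\tag{10}$$
The inequality holds because $M_t$ is a randomized function of that pair.

**Proposition 10.** *If $D\le\frac n2\log(1/Z)$, then $S(n,D)\ge cn$.*

*Proof.* Let $\chi(y)=\mathbb E_0\min(e^y,e^L)/\min(e^y,1)$. This function is continuous and positive, and it tends to $1$ as $|y|\to\infty$. Computing (10) state by state gives
$$B_t(x)\ge B_{t-1}(x)\min_{\ell\in\Lambda_{t-1}}\chi(x-\ell).$$

Put $A=\frac n2\log(1/Z)$. Choose a constant $K$ such that $-\log\chi(y)\le A/(4n)$ for $|y|\ge K$. At each time, the points within distance $K$ of a label have measure at most $2KS$. Therefore
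$$\int_0^A\log\frac{B_0(x)}{B_n(x)}\,dx\le\frac{A^2}4+CnS.$$
For $x\ge0$ we have $B_0(x)=1$ and $B_n(x)\le e^{x+D}e_n^*\le e^{x-A}$. So the integral is at least $A^2/2$, and $S\ge cn$. ∎

This completes the proofs of Theorems 2 and 3. For the rest of the section, $L$ has an almost everywhere continuous density $p$ under $Q$. We normalize the risk by setting
$$d_t(x)=Z^{-t}e^{-(1-\lambda)x}B_t(x),$$
and define $\widetilde d_t$ from $\widetilde B_t$ in the same way. The logarithms of both functions are $1$-Lipschitz. By (10),
$$d_t(x)\ge\widetilde d_t(x)=\mathbb E\,d_{t-1}(x-L),\qquad d_0(x)=g(-x).\tag{11}$$
In particular, $d_t(x)\ge g_t(-x)$.

Let $Q^{t,x}$ be the law with density $d_{t-1}(x-L)/\widetilde d_t(x)$ with respect to $Q$. Define
$$G_{t,u}(x)=\log\frac{d_t(x)}{\widetilde d_t(x)}+\mathrm{KL}(Q_u\,\|\,Q^{t,x}).$$
Both terms are nonnegative. Expanding the divergence gives the identity
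$$\log d_t(x)=\mathbb E_{Q_u}\log d_{t-1}(x-L)-\mathrm{KL}(Q_u\,\|\,Q)+G_{t,u}(x).\tag{12}$$
The next lemma shows that $G$ can be small only where the machine has many labels.

**Lemma 11.** *For every $\eta>0$ there are $u_0>0$ and an integer $N_0$, independent of the machine and of $t$, with the following property. If $|u|\le u_0$ and a unit interval $I$ contains $N$ points of $\Lambda_t$, then*
$$\int_IG_{t,u}(x)\,dx\ge\frac{(1-\eta)\lambda(1-\lambda)}{24\,(N+N_0)^2}.$$

*Proof.* The density $p$ agrees almost everywhere with its lower semicontinuous envelope. We may therefore choose a smooth, compactly supported function $0\le p_1\le p$ with $\int p_1\ge1-\eta/4$, such that $p$ is bounded away from zero on the support of $p_1$. Let $\epsilon>0$ be small, and take $u_0=\epsilon$ and $N_0\ge1/\epsilon$.

The function $x\mapsto\mathrm{KL}(Q_u\|Q^{t,x})$ is $2$-Lipschitz. If it reaches $\epsilon$ somewhere in $I$, its integral over $I$ is at least $\epsilon^2/4$, which suffices. Otherwise, Pinsker's inequality and $|u|\le\epsilon$ give, for every $x\in I$,
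$$\int\Big|\frac{d_{t-1}(x-l)}{\widetilde d_t(x)}-1\Big|\,p(l)\,dl\le C\sqrt\epsilon.\tag{13}$$

Define the operator $\mathcal Df=\lambda(1-\lambda)f+(2\lambda-1)f'-f''$. With $z=e^x$, we have, in the sense of distributions,
$$-z^2\partial_z^2\big(e^{(1-\lambda)x}f\big)=e^{(1-\lambda)x}\mathcal Df.$$
Since $B_{t-1}$ is concave in $z$, the distribution $\mathcal Dd_{t-1}$ is a nonnegative measure. Hence
$$\mathcal D\widetilde d_t=(\mathcal Dd_{t-1})*p\ \ge\ (\mathcal Dd_{t-1})*p_1=d_{t-1}*\mathcal Dp_1.$$
Now $\int\mathcal Dp_1=\lambda(1-\lambda)\int p_1$ and $|\mathcal Dp_1|\le C_\eta p$. For small $\epsilon$, (13) therefore gives $\mathcal D\widetilde d_t\ge\gamma\widetilde d_t$ on $I$, where $\gamma=(1-\eta/2)\lambda(1-\lambda)$. Equivalently,
$$-\partial_z^2\widetilde B_t\ge\gamma\widetilde B_t/z^2\qquad\text{for }x\in I.\tag{14}$$

Cut $I$ into $N_0$ equal parts, and also cut at the labels. This gives at most $N+N_0$ pieces. On each piece, $B_t$ is affine in $z$. By (14), the nonnegative function $B_t-\widetilde B_t$ is strongly convex in $z$ there. Let it attain its minimum on the piece at $x_0$.

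On the piece, $z$ and $\widetilde B_t$ vary by factors of at most $e^{1/N_0}$. Strong convexity thus gives
$$\log\frac{B_t(x)}{\widetilde B_t(x)}\ge\big(1-O(1/N_0)\big)\frac\gamma2(x-x_0)^2.$$
A piece of length $h$ therefore contributes at least $(1-O(1/N_0))\gamma h^3/24$ to the integral. The lengths sum to one, so their cubes sum to at least $(N+N_0)^{-2}$. Taking $N_0$ large proves the lemma. ∎

We now apply (12) along sine-shaped excursions of all amplitudes. Each amplitude requires labels in its own part of the line, and these requirements add up.

**Proposition 12.** *As $n/D\to\infty$ with $D\ge1$, we have $S(n,D)\ge(c_*-o(1))\,n\log(n/D)$.*

*Proof.* Take a machine with $S$ states and error at most $e^De_n^*$, and fix a small $\eta>0$. Put
$$t_0=\lceil\eta n\rceil,\qquad T=n-t_0,\qquad s_t=\sin\frac{\pi(t-t_0)}T.$$
Consider amplitudes $a$ with $a_1\le|a|\le a_2$. Here $a_2$ is a small constant and $a_1=K_1\sqrt{D/n}$ with $K_1$ a large constant, both depending on $\eta$. Let $y_t=ans_t$, so that $y_{t_0}=y_n=0$.

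For $t_0<t\le n$, choose $u_t=O(|a|)$ so that $L$ has mean $y_t-y_{t-1}$ under $Q_{u_t}$. For small $a_2$,
$$\sum_t\mathrm{KL}(Q_{u_t}\|Q)\le(1+\eta)\sum_t\frac{(y_t-y_{t-1})^2}{2v}\le(1+O(\eta))\frac{\pi^2a^2n}{4v}.\tag{15}$$

We run a walk backward in time. Let $\xi_n$ be uniform on $[0,K_2]$, for a large constant $K_2$. Put $\xi_{t-1}=\xi_t-L'_t$, where the $L'_t$ are independent and $L'_t$ has the law of $L$ under $Q_{u_t}$. Then $\xi_t-\xi_n$ has mean $y_t$ and variance $(1+O(|a|))v(n-t)$.

Lemma 1, (11) and the error guarantee give
$$\mathbb E\log d_{t_0}(\xi_{t_0})\ge-\tfrac12\log n-C_\eta,\qquad\mathbb E\log d_n(\xi_n)\le D-\tfrac12\log n+C_\eta.$$
Sum (12) along the walk and use (15). If $K_1$ is large, then $D+2C_\eta\le\eta a^2n$, and we obtain
$$\sum_{t_0<t\le n}\mathbb E\,G_{t,u_t}(\xi_t)\le(1+O(\eta))\frac{\pi^2a^2n}{4v}.\tag{16}$$

From now on, all sums run over $t_0<t\le n-t_0$. Let $\varphi_t$ be the density of $\mathcal N(0,v(n-t))$. Choose $K_3$ so that each $\varphi_t$ has mass at least $1-\eta$ on $[-K_3\sqrt n,K_3\sqrt n]$. The density of $\xi_t$ at $x$ is
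$$K_2^{-1}\,\mathbb P(x-K_2\le\xi_t-\xi_n\le x).$$
By the Berry–Esseen theorem, this differs from its Gaussian counterpart by at most $C/(K_2\sqrt{\eta n})$. For $K_2$ large, $a_2$ small and $n$ large, it is therefore at least $(1-\eta)\varphi_t(x-y_t)$ on the window $|x-y_t|\le K_3\sqrt n$.

Define the smoothed density of labels by
$$\rho_t(y)=N_0+\sum_{\ell\in\Lambda_t}\varphi_t(\ell-y).$$
For each interval $[i,i+1)$ inside the window, let $N_i$ be its number of labels. Let $w_i$ be the infimum of $\varphi_t(\cdot-y_t)$ on it. For large $n$,
$$1-2\eta\le\sum_iw_i\le1,\qquad\sum_iw_i(N_i+N_0)\le\rho_t(y_t).$$
Lemma 11 and Jensen's inequality give
$$\mathbb E\,G_{t,u_t}(\xi_t)\ge(1-O(\eta))\frac{\lambda(1-\lambda)}{24\,\rho_t(y_t)^2}.$$
With (16) and the definition of $c_*$, this yields
$$\sum_t\rho_t(ans_t)^{-2}\le(1+O(\eta))\frac{a^2n}{2c_*^2}.$$

Put $V=\sum_ts_t^2\ge(1-O(\eta))n/2$. Hölder's inequality gives
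$$V\le\Big(\sum_ts_t^3\rho_t(ans_t)\Big)^{2/3}\Big(\sum_t\rho_t(ans_t)^{-2}\Big)^{1/3},$$
and hence
$$\sum_ts_t^3\rho_t(ans_t)\ge(1-O(\eta))\frac{c_*V}{|a|}.\tag{17}$$

The functions $\rho_t$ do not depend on $a$, and $\int(\rho_t-N_0)\le S$. Therefore
$$\int_{|a|\le a_2}\rho_t(ans_t)\,da\le\frac S{ns_t}+2a_2N_0.$$
Integrate (17) over $a_1\le|a|\le a_2$ and divide by $V$. We get
$$\frac Sn+2a_2N_0\ge(1-O(\eta))\,2c_*\log\frac{a_2}{a_1}\ge(1-O(\eta))\,c_*\log\frac nD-C_\eta.$$
Since $\eta$ was arbitrary, the proposition follows. ∎

This completes the proof of Theorem 4.

## 7 Extension

Both arguments apply to larger families of distributions.

**Proposition 13.**

1. *Suppose that $L=\sum_{i=1}^k\theta_iT_i$, where the $T_i$ are integer-valued and $Q$-integrable. Then the conclusion of Theorem 3 holds.*
2. *Suppose that the law of $L$ under $Q$ dominates $p(l)\,dl$, where $p\ge0$ is continuous almost everywhere and $\int p=\alpha>0$. Then $S(n,D)\ge(\sqrt\alpha\,c_*-o(1))\,n\log(n/D)$ as $n/D\to\infty$.*

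*Proof.* For part 1, let $M=\max(1,\mathbb E\sum_i|T_i|)$. Then $\mathbb E\|qL\|\le M\max_i\|q\theta_i\|$. The proof of Lemma 7 goes through with $\gamma^2/(4M)$ in (4), and it gives $\sum_j\varepsilon_j/h_j=O(k\log(2M))$.

For part 2, choose $p_1$ in Lemma 11 with integral at least $(1-\eta/4)\alpha$. The rest of the law of $L$ contributes a nonnegative measure to $\mathcal D\widetilde d_t$. So the lemma holds with an extra factor $\alpha$, which becomes $\sqrt\alpha$ in (17). ∎

Thus two Poisson laws can be tested at the Bayes error, up to a constant factor, with $\Theta(n)$ states. Two shifted Laplace laws require $\Theta(n\log n)$ states. When the law of $L$ is of neither type, for instance when it is singular continuous, we have only the bounds of Theorem 2.

## Appendix

*Proof of Lemma 1.* By the Berry–Esseen theorem, $W_m$ lies in any given unit interval with probability at most $C/\sqrt m$. Summing over unit intervals gives the first estimate.

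For the second, suppose first that $|y|\le c_0m$, with $c_0$ small. Choose $u=O(|y|/m)$ so that $L$ has mean $-y/m$ under $Q_u$. The Berry–Esseen bound is uniform over these tilts. For a large constant $K$ and all large $m$, the event $|y+W_m|\le K$ thus has probability at least $m^{-1/2}$ under $Q_u$.

On this event $g(y+W_m)\ge e^{-K}$. The density of $Q^{\otimes m}$ with respect to $Q_u^{\otimes m}$ there is
$$e^{-uW_m}(\mathbb Ee^{uL})^m\ge e^{-|u|(|y|+K)}\ge c\,e^{-Cy^2/m}.$$
This proves the estimate for large $m$ and $|y|\le c_0m$. The remaining cases follow from $g_m(y)\ge e^{-|y|}g_m(0)$.

Finally, $g(y)\le e^{-\min(\lambda,1-\lambda)|y|}$, so the two estimates give $g_n(0)=\Theta(n^{-1/2})$. ∎
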